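\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\im}{im}

\title{Triviality of promise polymorphisms for arbitrary synchronous families\\ and for arbitrary families of permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $P,Q$ be $m$-ary predicates, where $P$ has full projections onto alphabets of size at least two. A multi-sorted polymorphism from $P$ to $Q$ is trivial if it applies a member of a prescribed family $\Phi$ to a single argument, or if the product of its images lies inside $Q$.

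Filmus showed that, up to two obstructions, it is enough to check triviality for unary polymorphisms. His theorem requires that $P \subseteq Q$ share their alphabets, that $\Phi$ consist of permutations, and that $\Phi$ be synchronous (each member is determined by any one of its components). It fails already for injections into larger alphabets.

We give an exact list of obstructions for every synchronous $\Phi$, with unrelated alphabets and with maps that need not be injective. The two known obstructions reappear inside the images of unary polymorphisms, and one new obstruction is needed. If $P$ is connected, no member of $\Phi$ has a constant component, the unary polymorphisms are trivial, and the first obstruction is absent, then we determine all polymorphisms: the nontrivial ones are oligarchies. We also give an exact list in the setting of Filmus without synchronicity. For a single finite predicate, the only additional obstruction there is being a linear space over a prime field.
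\end{abstract}

\section{Introduction} \label{sec:introduction}

How much do the unary polymorphisms of a pair of predicates reveal about its polymorphisms of higher arity? We study this question in the multi-sorted framework of Filmus~\cite{Promise}.

\begin{definition}[Relation pair]
A relation pair consists of predicates $P \subseteq \Sigma_1 \times \cdots \times \Sigma_m$ and $Q \subseteq \Delta_1 \times \cdots \times \Delta_m$. Throughout the paper we require that $|\Sigma_i| \ge 2$ and $P|_i = \Sigma_i$ for all $i$, where $P|_i$ is the projection to coordinate $i$. The alphabets may be infinite.

A tuple $f = (f_1,\dots,f_m)$ of functions $f_i\colon \Sigma_i^n \to \Delta_i$, called its \emph{components}, acts on vectors by
\[
 f(x^{(1)},\dots,x^{(n)})_i = f_i(x^{(1)}_i,\dots,x^{(n)}_i).
\]
It is an $n$-ary \emph{polymorphism} if it maps $P^n$ into $Q$. Its \emph{image} is $\im f = \im f_1 \times \cdots \times \im f_m$.
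\end{definition}

\begin{definition}[Box-triviality]
Let $\Phi \subseteq \Delta_1^{\Sigma_1} \times \cdots \times \Delta_m^{\Sigma_m}$. The pair $(P,Q)$ is \emph{$\Phi$-box-trivial for $n$} if each $n$-ary polymorphism $f$ has one of two types:
\begin{description}
\item[Dictator type] $f(x^{(1)},\dots,x^{(n)}) = \phi(x^{(s)})$ for some fixed $s \in [n]$ and $\phi \in \Phi$.
\item[Box type] $\im f \subseteq Q$.
\end{description}
A polymorphism which is not of box type is \emph{proper}, and $\Phi^*$ denotes the set of proper polymorphisms in $\Phi$. The family $\Phi$ is \emph{synchronous} if distinct members $\phi,\psi$ satisfy $\phi_i \ne \psi_i$ for every $i$.
\end{definition}

Filmus proved that arity two always decides the matter. We use this result as a black box.

\begin{theorem}[{\cite[Theorem 1.3]{Promise}}] \label{thm:binary}
For every relation pair and every $\Phi$, $\Phi$-box-triviality for $n=2$ implies $\Phi$-box-triviality for all $n$.
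\end{theorem}

Three earlier results descend to arity one, and all of them assume that $\Phi$ consists of tuples of permutations. The first, \cite[Theorem 1.4]{Aggregation}, concerns a single finite predicate and uses certificates in place of boxes (see Section~\ref{sec:certificate}). It has three exceptional cases, one of which is a polymorphism made of Latin squares, and that paper asks whether the assumption on $\Phi$ can be removed. The second, \cite[Theorem 1.13]{Classification}, shortens the list when the members of $\Phi$ have the form $(\pi,\dots,\pi)$. The third, \cite[Theorem 1.4]{Promise}, is the one we improve. We phrase its obstructions for an arbitrary box.

\begin{definition}[Unit witness, base]
Write $[u,v] = \prod_i \{u_i,v_i\}$, and let $B = B_1 \times \cdots \times B_m$, where $B_i \subseteq \Delta_i$.
\begin{itemize}
\item $B$ has a \emph{unit witness} if for some $i$ with $|B_i| = 2$ and some $b \in B_i$, every $w \in B$ with $w_i = b$ lies in $Q$.
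\item A vector $q \in Q$ is a \emph{base} of $B$ if $B = [q,d]$ for some $d$, and $[w,d] \subseteq Q$ for every $w \in (Q \cap B) \setminus \{q\}$.
\end{itemize}
\end{definition}

Let $\Sigma = \Sigma_1 \times \cdots \times \Sigma_m$. Suppose that $P \subseteq Q \subsetneq \Sigma$ and that $\Phi$ is a synchronous family of tuples of permutations. Then \cite[Theorem 1.4]{Promise} says that $(P,Q)$ is $\Phi$-box-trivial for all $n$ iff it is $\Phi$-box-trivial for $n=1$ and $\Sigma$ has neither a unit witness nor a base belonging to $P$. The same paper gives a counterexample in which the permutations are replaced by injections into a larger alphabet.

\medskip

Our first result keeps synchronicity and drops the other assumptions: the alphabets of $P$ and $Q$ are unrelated, and the members of $\Phi$ are arbitrary maps. Define the \emph{join} of $u$ and $v$ over $q$ by
\[
 (u \vee_q v)_i = \begin{cases} u_i & \text{if } u_i \ne q_i, \\ v_i & \text{otherwise.} \end{cases}
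\]
On a box $[q,d]$ this is bitwise OR, with $q$ in the role of the zero vector.

\begin{restatable}{theorem}{mainsync} \label{thm:sync}
Let $(P,Q)$ be a relation pair, and let $\Phi \subseteq \Delta_1^{\Sigma_1} \times \cdots \times \Delta_m^{\Sigma_m}$ be synchronous. Then $(P,Q)$ is $\Phi$-box-trivial for all $n$ iff it is $\Phi$-box-trivial for $n=1$ and none of the following occurs:
\begin{description}
\item[Unit witness obstruction] For some $\phi \in \Phi^*$, the box $\im\phi$ has a unit witness.
\item[Generalized upset obstruction] For some $\phi \in \Phi^*$, the box $\im\phi$ has a base belonging to $\phi(P)$.
\item[Join obstruction] There are $\phi,\psi \in \Phi^*$ and $q \in \phi(P) \cap \psi(P)$ such that
\begin{enumerate}[(i)]
\item some component of $\phi$ is constant;
\item whenever $\phi_i$ and $\psi_i$ are both non-constant, they have the same image, of size two;
\item $u \vee_q v \in Q$ for all $u \in \phi(P)$ and $v \in \psi(P)$.
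\end{enumerate}
\end{description}
In particular, if every component of every member of $\Phi^*$ takes at least three values, then $n=1$ suffices.
\end{restatable}

For injective maps the join obstruction cannot occur. Thus the theorem of Filmus does extend to injections, provided that its obstructions are sought in every box $\im\phi$. In his counterexample, one of these boxes is $\{0,2\}^3$, and $Q$ contains all of it except $(0,0,0)$, so it has a unit witness. In general the join obstruction cannot be omitted, even over Boolean alphabets (Proposition~\ref{prop:join}).

Our second result describes all polymorphisms, whether or not a generalized upset obstruction is present. Two vectors \emph{meet} if they agree in some coordinate. A set of vectors is \emph{connected} if the graph in which meeting vectors are adjacent is connected.

\begin{restatable}{theorem}{mainoligarchy} \label{thm:oligarchy}
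Let $(P,Q)$ be a relation pair with $P$ connected, and let $\Phi$ be a synchronous family such that no member of $\Phi^*$ has a constant component. Suppose that $(P,Q)$ is $\Phi$-box-trivial for $n=1$ and has no unit witness obstruction. Then the $n$-ary polymorphisms are exactly the tuples of box type, the tuples of dictator type with $\phi \in \Phi^*$, and the tuples of the following type:
\begin{description}
\item[Oligarchy type] There are $S \subseteq [n]$ with $|S| \ge 2$, members $\phi^s \in \Phi^*$ for $s \in S$ with a common image $B$, and a base $q$ of $B$, such that $f(x^{(1)},\dots,x^{(n)})$ is the join over $q$ of the vectors $\phi^s(x^{(s)})$, $s \in S$.
\end{description}
\end{restatable}

Oligarchies are familiar from aggregation under unanimity; see for example Dokow and Holzman~\cite{DHabst}. Without unanimity, they appear in the classification for symmetric Boolean predicates in \cite[Theorem 1.6]{Aggregation}. Theorem~\ref{thm:oligarchy} needs connectivity and the absence of unit witnesses, since majority is a polymorphism both of $P=Q=\{00,11\}$ and of $P=Q=\{01,10,11\}$.

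Our third result keeps permutations and drops synchronicity. A \emph{Latin square} is a function $\Sigma_i^2 \to \Sigma_i$ whose rows and columns are all permutations.

\begin{restatable}{theorem}{mainperm} \label{thm:perm}
Let $(P,Q)$ be a relation pair with $P \subseteq Q \subsetneq \Sigma$ and $\Delta_i = \Sigma_i$, and let $\Phi \subseteq \Sym(\Sigma_1) \times \cdots \times \Sym(\Sigma_m)$. Then $(P,Q)$ is $\Phi$-box-trivial for all $n$ iff it is $\Phi$-box-trivial for $n=1$ and none of the following occurs:
\begin{description}
\item[Unit witness obstruction] $\Sigma$ has a unit witness.
\item[Generalized upset obstruction] $\Sigma$ has a base belonging to $P$.
\item[Latin square obstruction] There is a $2$-ary polymorphism whose components are all Latin squares.
\end{description}
If $P = Q$ and the alphabets are finite, then the last obstruction can be replaced by:
\begin{description}
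\item[Linear obstruction] For some prime $p$, the alphabets can be made into vector spaces over $\mathbb{F}_p$ so that $P$ is a linear subspace of $\Sigma$.
\end{description}
\end{restatable}

For example, take a single finite predicate whose alphabet sizes are all at least $3$ and are not powers of a common prime. Then $n=1$ suffices for every family of permutations.

The Latin square obstruction comes from \cite[Theorem 1.4]{Aggregation}, and the first part of Theorem~\ref{thm:perm} combines that result with \cite[Theorem 1.4]{Promise}. For Boolean alphabets, \cite{Aggregation} notes that this obstruction means that $P$ is affine, a condition that goes back to Dokow and Holzman~\cite{DH}. We handle all finite alphabets using a theorem of P\'alfy~\cite{Palfy}.

\paragraph{Remark} Each of Theorems~\ref{thm:sync} and~\ref{thm:perm} retains one assumption on $\Phi$. With no assumption, the form of a nontrivial binary polymorphism cannot be restricted at all. Indeed, every finite table depending on both arguments is, up to transposition, the only nontrivial binary polymorphism of some relation pair (Proposition~\ref{prop:universal}). The same construction shows that the linear form of Theorem~\ref{thm:perm} can fail when $P \ne Q$. We do not settle the question of~\cite{Aggregation} for a single predicate and a family which is neither synchronous nor made of permutations.

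\paragraph{Paper organization} Section~\ref{sec:prel} contains the tools shared by all proofs. Theorem~\ref{thm:sync} is proved in Section~\ref{sec:sync}, and Theorem~\ref{thm:oligarchy} in Section~\ref{sec:oligarchy}. Theorem~\ref{thm:perm} is proved in Section~\ref{sec:perm}, and certificate versions are derived in Section~\ref{sec:certificate}. The examples appear in Section~\ref{sec:examples}.

\section{Preliminary results} \label{sec:prel}

This section establishes two facts:
\begin{itemize}
\item Under either assumption on $\Phi$, and barring unit witnesses, a proper unary polymorphism cannot be modified in a single entry.
\item Consequently, a nontrivial binary polymorphism has proper restrictions in both directions.
\end{itemize}

We fix $Q$ and let the input predicate vary. A \emph{homomorphism} of $P$ is a unary polymorphism of $(P,Q)$. Since $P$ has full projections, a proper homomorphism $\phi$ satisfies $|\phi(P)| \ge 2$, and it can only exist if $m \ge 2$. If $P$ is connected then so is $\phi(P)$.

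We call $P$ \emph{synchronous} if its proper homomorphisms form a synchronous family. We call $P$ \emph{stiff} if changing a single value $\phi_i(a)$ of a proper homomorphism $\phi$ never produces a homomorphism.

\begin{lemma} \label{lem:stiff}
Suppose that $P$ is synchronous, or that all its proper homomorphisms are tuples of permutations. If no image of a proper homomorphism has a unit witness, then $P$ is stiff.
\end{lemma}
\begin{proof}
Let $\phi$ be a proper homomorphism, and suppose that changing $\phi_i(a)$ to $b \ne \phi_i(a)$ produces a homomorphism $\phi'$. Then $\phi'$ is of box type. In the first case this is because it shares a component with $\phi$, and in the second because two permutations cannot differ at exactly one point.

Take $\omega \in \im\phi \setminus Q$. Since $\omega \notin \im\phi'$, we have $\omega_i = \phi_i(a)$. Define $\chi$ by $\chi_j = \phi_j$ for $j \ne i$, $\chi_i(a) = \omega_i$, and $\chi_i(a') = b$ for $a' \ne a$. For $x \in P$, either $x_i = a$ and $\chi(x) = \phi(x)$, or $\chi(x) \in \im\phi' \subseteq Q$. So $\chi$ is a homomorphism, and it is proper since $\omega \in \im\chi$. Finally, $\im\chi_i = \{\omega_i,b\}$, and each $w \in \im\chi$ with $w_i = b$ lies in $\im\phi' \subseteq Q$. Thus $\im\chi$ has a unit witness, a contradiction.
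\end{proof}

Given predicates $P' \subseteq \prod_i \Sigma'_i$ and $P'' \subseteq \prod_i \Sigma''_i$, let $P' \otimes P''$ consist of the vectors $((x_1,y_1),\dots,(x_m,y_m))$ with $x \in P'$ and $y \in P''$. The $n$-ary polymorphisms of $(P,Q)$ are the homomorphisms of $P^{\otimes n}$.

A homomorphism $f$ of $P' \otimes P''$ is a tuple of tables $f_i\colon \Sigma'_i \times \Sigma''_i \to \Delta_i$. Its \emph{rows} $f(x,\cdot)$, for $x \in P'$, are homomorphisms of $P''$. Its \emph{columns} $f(\cdot,y)$, for $y \in P''$, are homomorphisms of $P'$. We call $f$ \emph{mixed} if it is proper, some $f_i$ depends on its first argument, and some $f_j$ depends on its second argument.

The next lemma abstracts the completion arguments of \cite[Section 3]{Aggregation} and \cite[Lemma 4.2]{Promise}.

\begin{lemma} \label{lem:rows}
Let $f$ be a homomorphism of $P' \otimes P''$, and let $R = \{x \in P' : f(x,\cdot) \text{ is proper}\}$. Call $g$ a \emph{selection} if $g_i(a) \in \im f_i(a,\cdot)$ for all $i$ and all $a \in \Sigma'_i$.
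\begin{enumerate}[(a)]
\item A selection $g$ with $g(R) \subseteq Q$ is a homomorphism of $P'$.
\item If $P',P''$ are stiff and $f$ is mixed, then $f$ has a proper row and a proper column, and $f_i(a,\cdot)$ is constant whenever $a \notin R|_i$.
\end{enumerate}
The same statements hold with rows and columns exchanged.
\end{lemma}
\begin{proof}
For (a), if $x \in P' \setminus R$ then $g(x) \in \im f(x,\cdot) \subseteq Q$.

For (b), suppose that $R = \emptyset$, so that all selections are homomorphisms. Take $\omega \in \im f \setminus Q$, say $\omega_i = f_i(\alpha_i,\beta_i)$. The selection $g_i(a) = f_i(a,\beta_i)$ is proper. Since $f$ is mixed, some $f_i(a,\cdot)$ is non-constant, so we can change $g_i(a)$ and still have a selection. This contradicts stiffness. Hence there is a proper row, and by symmetry a proper column.

A proper column $g$ is itself a selection. If $a \notin R|_i$, then changing $g_i(a)$ to another value in $\im f_i(a,\cdot)$ does not affect $g(R)$, and so produces a homomorphism. By stiffness there is no other value.
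\end{proof}

In proving the main theorems we may assume that $(P,Q)$ is $\Phi$-box-trivial for $n=1$. Then $\Phi^*$ is the set of all proper homomorphisms of $P$, and a proper polymorphism which depends on only one argument is of dictator type. By Theorem~\ref{thm:binary}, $(P,Q)$ is therefore $\Phi$-box-trivial for all $n$ iff it has no mixed binary polymorphism.

\section{Reduction to unary for synchronous families} \label{sec:sync}

This section is devoted to our first result.

\mainsync*

We first check that every obstruction yields a mixed polymorphism. The first two constructions are those of~\cite{Promise}, composed with $\phi$.

\begin{description}
\item[Unit witness obstruction] Let $i,b$ be the witness. Put $f_j(a,a') = \phi_j(a)$ for $j \ne i$. Put $f_i(a,a') = b$ if $\phi_i(a') = b$, and $f_i(a,a') = \phi_i(a)$ otherwise. Each output $f(x,y)$ is either $\phi(x)$ or a vector in $\im\phi$ whose $i$th coordinate is $b$, so $f$ is a polymorphism. It has $\phi$ as a column, and $f_i$ depends on both arguments.

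\item[Generalized upset obstruction] Let $\im\phi = [q,d]$, where $q \in \phi(P)$ is a base, and put $f(x,y) = \phi(x) \vee_q \phi(y)$. The output is $\phi(y)$ if $\phi(x) = q$, and otherwise it lies in $[\phi(x),d] \subseteq Q$. Since $\phi$ is both a row and a column, $f$ is mixed.

\item[Join obstruction] By (iii), $f(x,y) = \phi(x) \vee_q \psi(y)$ is a polymorphism. It has $\phi$ as a column and $\psi$ as a row, so it is mixed.
\end{description}

For the converse, we start from a mixed polymorphism and look for an obstruction. The plan is as follows:
\begin{itemize}
\item If $P$ is disconnected, we find a generalized upset obstruction directly.
\item Otherwise we take a proper row $\phi$ and a proper column $\psi$, and substitute outputs of $\phi$ into $\psi$. Synchronicity limits which of the resulting homomorphisms can be proper.
\item This gives a join obstruction if $\phi$ or $\psi$ has a constant component, and a generalized upset obstruction otherwise.
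\end{itemize}

\begin{lemma} \label{lem:disconnected}
Suppose that $P$ is synchronous and disconnected, and that $(P,Q)$ has a proper polymorphism. Then $P$ has a proper homomorphism $\eta$ such that $\im\eta$ has a base in $\eta(P)$.
\end{lemma}
\begin{proof}
Split $P$ into non-empty sets $X,Y$ such that no member of $X$ meets a member of $Y$. Then $X|_i$ and $Y|_i$ partition $\Sigma_i$. For $u,v \in Q$, let $\eta^{u,v}_i$ equal $u_i$ on $X|_i$ and $v_i$ on $Y|_i$. This defines a homomorphism $\eta^{u,v}$ with image $[u,v]$.

Suppose that $[u,v] \subseteq Q$ for all $u,v \in Q$. Changing one coordinate at a time shows that $Q = \prod_i Q|_i$. Every polymorphism $f$ satisfies $\im f_i \subseteq Q|_i$, and so is of box type, contrary to assumption.

Hence $\eta = \eta^{q,d}$ is proper for some $q,d \in Q$. Let $w \in (Q \cap [q,d]) \setminus \{q\}$. If $w = d$ then $[w,d] = \{d\} \subseteq Q$. Otherwise $w$ meets $q$, so $\eta^{w,d}$ differs from $\eta$ but shares a component with it. It is therefore of box type, that is, $[w,d] \subseteq Q$. Thus $q \in \eta(P)$ is a base.
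\end{proof}

\paragraph{Setup} We use two input predicates, since Section~\ref{sec:oligarchy} needs this generality. In Lemmas~\ref{lem:substitute}--\ref{lem:upset}, $P'$ and $P''$ are synchronous and stiff, and $f$ is a mixed homomorphism of $P' \otimes P''$. Using Lemma~\ref{lem:rows}, fix any proper row $\phi = f(x^0,\cdot)$ and any proper column $\psi = f(\cdot,y^0)$. Let
\[
 q = f(x^0,y^0) = \phi(y^0) = \psi(x^0), \qquad K = \{x \in P' : f(x,\cdot) = \phi\}, \qquad D_i = \psi_i(\Sigma'_i \setminus K|_i).
\]
If $a \in K|_i$ then $f_i(a,\cdot) = \phi_i$, and so $\psi_i(a) = q_i$. Hence $\im\psi_i = D_i \cup \{q_i\}$. For $u \in \phi(P'')$, define
\[
 \psi^u_i(a) = \begin{cases} u_i & \text{if } a \in K|_i, \\ \psi_i(a) & \text{otherwise,} \end{cases}
 \qquad\qquad B(u) = \im\psi^u = \prod_i (D_i \cup \{u_i\}).
\]
Finally, let $U = \{u \in \phi(P'') : B(u) \not\subseteq Q\}$.

\begin{lemma} \label{lem:substitute}
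The following hold.
\begin{enumerate}[(a)]
\item Each $\psi^u$ is a homomorphism of $P'$.
\item $q \in U$, and distinct members of $U$ do not meet.
\item Suppose that $\chi_i(b) \in D_i \cup \{\phi_i(b)\}$ for all $i$ and all $b \in \Sigma''_i$, and that $\chi(y) \in Q$ for all $y \in P''$ with $\phi(y) \in U$. Then $\chi$ is a homomorphism of $P''$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $\psi^u$ is a selection, since $u_i \in \im\phi_i$. By Lemma~\ref{lem:rows}(a), it suffices to consider $x \in P'$ whose row is proper. If $x \in K$ then $\psi^u(x) = u \in Q$. If $x \notin K$, then by synchronicity of $P''$ its row shares no component with $\phi$. So $x_i \notin K|_i$ for all $i$, and $\psi^u(x) = \psi(x) \in Q$.

For (b), we have $q \in U$ since $\psi^q = \psi$. If $u,v \in U$ meet, then the proper homomorphisms $\psi^u,\psi^v$ share a component. By synchronicity of $P'$ they are equal, and evaluating at $x^0$ gives $u = v$.

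For (c), if $\phi(y) \notin U$ then $\chi(y) \in B(\phi(y)) \subseteq Q$.
\end{proof}

\begin{lemma} \label{lem:join}
Suppose that $U = \{q\}$. Whenever $\phi_i,\psi_i$ are both non-constant, there is $c \ne q_i$ with $D_i = \{c\}$ and $\im\phi_i = \im\psi_i = \{q_i,c\}$. Moreover, $u \vee_q v \in Q$ for all $u \in \phi(P'')$ and $v \in \psi(P')$.
\end{lemma}
\begin{proof}
We claim that for all $i$,
\begin{equation} \label{eq:D}
 D_i \subseteq \{c\} \quad \text{for every } c \in \im\phi_i \setminus \{q_i\}.
\end{equation}
Otherwise there are $b$ with $\phi_i(b) \ne q_i$ and $e \in D_i \setminus \{\phi_i(b)\}$. Change $\phi_i(b)$ to $e$. This does not affect any $y$ with $\phi(y) = q$, so the result is a homomorphism by Lemma~\ref{lem:substitute}(c). This contradicts stiffness.

If $\psi_i$ is non-constant then $D_i \ne \emptyset$, and if $\phi_i$ is non-constant then $\im\phi_i \setminus \{q_i\} \ne \emptyset$. So \eqref{eq:D} gives the first statement.

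For the second, by Lemma~\ref{lem:substitute}(a) it suffices to check that $u \vee_q \psi(x) = \psi^u(x)$ for $x \in P'$. If $x_i \in K|_i$ then $\psi_i(x_i) = q_i$, and both sides have $i$th coordinate $u_i$. If $x_i \notin K|_i$, then by \eqref{eq:D} either $u_i = q_i$ or $u_i = \psi_i(x_i)$, and both sides have $i$th coordinate $\psi_i(x_i)$.
\end{proof}

\begin{lemma} \label{lem:upset}
Suppose that $P''$ is connected and that neither $\phi$ nor $\psi$ has a constant component. Then there is a vector $d$, with $d_i \in D_i \setminus \{q_i\}$ for all $i$, such that
\[
 \chi_i(b) = \begin{cases} q_i & \text{if } \phi_i(b) = q_i, \\ d_i & \text{otherwise} \end{cases}
\]
defines a proper homomorphism of $P''$, and $q = \chi(y^0)$ is a base of $\im\chi = [q,d]$.
\end{lemma}
\begin{proof}
Take $\omega \in \im\psi \setminus Q$. Choose $d_i \in \im\psi_i \setminus \{q_i\}$, taking $d_i = \omega_i$ whenever $\omega_i \ne q_i$. Then $d_i \in D_i$ and $\omega \in [q,d]$.

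The set $\phi(P'')$ is connected and has at least two members, so it contains some $u \ne q$ which meets $q$. By Lemma~\ref{lem:substitute}(b), $u \notin U$. Hence $d \in B(u) \subseteq Q$.

For $w \in Q \cap [q,d]$, let $\chi^w_i(b) = w_i$ if $\phi_i(b) = q_i$, and $\chi^w_i(b) = d_i$ otherwise. In both cases $\chi^w_i(b) \in D_i \cup \{\phi_i(b)\}$. If $\phi(y) = q$ then $\chi^w(y) = w$. If $\phi(y) \in U \setminus \{q\}$ then $\phi(y)$ does not meet $q$, so $\chi^w(y) = d$. By Lemma~\ref{lem:substitute}(c), $\chi^w$ is a homomorphism. Its image is $[w,d]$, since each $\phi_i$ takes the value $q_i$ and at least one other value.

In particular, $\chi = \chi^q$ is proper. If $w \notin \{q,d\}$ then $w$ meets $q$, so $\chi^w$ differs from $\chi$ but shares a component with it. By synchronicity, $[w,d] \subseteq Q$. This inclusion also holds for $w = d$, so $q$ is a base.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
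Suppose that $(P,Q)$ is $\Phi$-box-trivial for $n=1$, has a mixed binary polymorphism $f$, and has no unit witness obstruction. Then $P$ is synchronous, and it is stiff by Lemma~\ref{lem:stiff}. If $P$ is disconnected, Lemma~\ref{lem:disconnected} gives a generalized upset obstruction.

Otherwise, apply the setup with $P' = P'' = P$. If $\phi$ has a constant component then any two members of $\phi(P)$ meet. So $U = \{q\}$, and Lemma~\ref{lem:join} gives a join obstruction. If $\psi$ has a constant component, the same argument applies after exchanging the arguments of $f$. In the remaining case, Lemma~\ref{lem:upset} gives a generalized upset obstruction.
\end{proof}

\subsection{Oligarchy version} \label{sec:oligarchy}

We now refine the analysis to obtain a description of all polymorphisms.

\mainoligarchy*

Call a predicate \emph{tame} if it is connected and synchronous, no proper homomorphism has a constant component, and no image of a proper homomorphism has a unit witness. The assumptions of the theorem imply that $P$ is tame, and tame predicates are stiff by Lemma~\ref{lem:stiff}. We will show that tameness passes to products, which allows induction on $n$.

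\begin{lemma} \label{lem:unique}
If $P$ is tame and $\phi$ is a proper homomorphism, then $\im\phi$ has at most one base.
\end{lemma}
\begin{proof}
Let $q$ be a base of $B = \im\phi = [q,d]$. As no component of $\phi$ is constant, $B$ is an $m$-dimensional cube. No neighbor of a base in this cube belongs to $Q$. Indeed, if $w \in Q \cap B$ differs from $q$ only in coordinate $i$, then $\{v \in B : v_i = d_i\} = [w,d] \subseteq Q$, so $B$ has a unit witness.

Suppose that $q' \ne q$ is another base. If $q' \ne d$, let $w = q'$. If $q' = d$, choose any $w \in \phi(P) \setminus \{q,d\}$. Such a $w$ exists because $\phi(P)$ is connected and has at least two members, while $q$ and $d$ do not meet. In both cases $[w,d] \subseteq Q$ is a subcube of positive dimension containing $q'$. So $Q$ contains a neighbor of $q'$, a contradiction.
\end{proof}

\begin{lemma} \label{lem:binary-join}
Let $P',P''$ be tame, and let $f$ be a mixed homomorphism of $P' \otimes P''$. Then $f(x,y) = \psi(x) \vee_q \phi(y)$, where $\psi$ and $\phi$ are proper homomorphisms of $P'$ and $P''$ with a common image, and $q$ is a base of this image.
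\end{lemma}
\begin{proof}
We use the setup above, together with $d$ and $\chi$ from Lemma~\ref{lem:upset}.

\paragraph{\boldmath Showing that $U = \{q\}$}
Suppose that $q' \in U \setminus \{q\}$. By connectivity, some $u \in \phi(P'') \setminus \{q'\}$ meets $q'$, say $u_i = q'_i$. By Lemma~\ref{lem:substitute}(b), $B(u) \subseteq Q$. The homomorphism $\psi^{q'}$ is proper, so its $i$th component is non-constant. Hence there is $e \in D_i \cup \{q'_i\}$ with $e \ne d_i$.

Choose $b$ with $\phi_i(b) = q'_i$. Since $q'_i \ne q_i$, we have $\chi_i(b) = d_i$. Let $\chi'$ result from changing this value to $e$. If $\phi(y) = q$ then $\chi'(y) = q$. If $\phi(y) \in U \setminus \{q\}$, then $\chi'(y)$ is $d$, possibly with its $i$th coordinate changed to $e$, and so it lies in $B(u) \subseteq Q$. By Lemma~\ref{lem:substitute}(c), $\chi'$ is a homomorphism, contradicting stiffness.

\paragraph{\boldmath Determining $f$}
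Lemma~\ref{lem:join} now gives $D_i = \{d_i\}$ for all $i$ and $\im\phi = \im\psi = [q,d]$. By Lemma~\ref{lem:upset}, $q = \psi(x^0)$ is a base of $\im\psi$.

The proper row in the setup was arbitrary, so $\psi(x)$ is a base of $\im\psi$ for every $x$ whose row is proper. By Lemma~\ref{lem:unique}, every such $x$ satisfies $\psi(x) = q$. Since $q_i \notin D_i$, it follows that $x_i \in K|_i$ for all $i$.

Therefore, if $a \notin K|_i$, Lemma~\ref{lem:rows}(b) shows that $f_i(a,\cdot)$ is constant, with value $\psi_i(a) = d_i$. If $a \in K|_i$ then $\psi_i(a) = q_i$ and $f_i(a,\cdot) = \phi_i$. This is the claimed formula.
\end{proof}

\begin{lemma} \label{lem:product}
If $P',P''$ are tame then so is $P' \otimes P''$.
\end{lemma}
\begin{proof}
The product is connected, since we can follow a path in one factor while keeping the other fixed.

A proper homomorphism $f$ of the product has one of the forms $\psi(x)$, $\phi(y)$, or $\psi(x) \vee_q \phi(y)$. Here $\psi,\phi$ are proper homomorphisms of the factors, and the third form is as in Lemma~\ref{lem:binary-join}. In each case $\im f$ is the image of a proper homomorphism of a factor. So $f$ has no constant component and $\im f$ has no unit witness.

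It remains to show that any one component $f_i$ determines $f$. In the three cases, $f_i$ depends on the first argument only, on the second only, and on both, so it determines the case. In the first two cases we apply synchronicity of the relevant factor. In the third, $\phi_i$ is the only non-constant function of the form $f_i(a,\cdot)$, and $\psi_i$ is the only non-constant function of the form $f_i(\cdot,b)$. These determine $\phi$ and $\psi$, which determine $q$ by Lemma~\ref{lem:unique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oligarchy}]
Tuples of the first two types are clearly polymorphisms. Consider a tuple of oligarchy type, with $B = [q,d]$. If all vectors $\phi^s(x^{(s)})$ equal $q$, then the output is $q \in Q$. If one of them is $w \ne q$, then the output lies in $[w,d] \subseteq Q$. So the tuple is a polymorphism. Note that its image is $B$.

Conversely, we show by induction on $n$ that a proper $n$-ary polymorphism $f$ is of dictator type or of oligarchy type. The case $n=1$ is assumed. For $n \ge 2$, view $f$ as a homomorphism of $P^{\otimes(n-1)} \otimes P$. Both factors are tame by Lemma~\ref{lem:product}. If $f$ is not mixed, the induction hypothesis applies directly.

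If $f$ is mixed, then $f = \psi \vee_q \phi$ by Lemma~\ref{lem:binary-join}, where $\phi \in \Phi^*$ and $q$ is a base of $\im\psi = \im\phi$. By induction, $\psi$ is a dictator or an oligarchy, built from members of $\Phi^*$ with image $\im\phi$. If it is an oligarchy then its base is $q$, by Lemma~\ref{lem:unique}. In both cases $f$ is of oligarchy type.
\end{proof}

\section{Reduction to unary without synchronicity} \label{sec:perm}

We turn to arbitrary families of permutations.

\mainperm*

The first two obstructions yield mixed polymorphisms by the constructions of Section~\ref{sec:sync}, with $\phi = (\id,\dots,\id)$. A polymorphism made of Latin squares is mixed, since $Q \ne \Sigma$. A linear obstruction supplies such a polymorphism, namely addition.

For the converse, assume until the end of Lemma~\ref{lem:linear} that $(P,Q)$ is $\Phi$-box-trivial for $n=1$ and that $\Sigma$ has no unit witness. A homomorphism is then proper iff it is a tuple of permutations, and $P$ is stiff by Lemma~\ref{lem:stiff}. The next two lemmas complete the proof. The auxiliary polymorphism $h$ in the first is taken from \cite[Lemma 4.3]{Promise}.

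\begin{lemma} \label{lem:latin}
If there is a mixed binary polymorphism $f$, then either all $f_i$ are Latin squares, or $\Sigma$ has a base belonging to $P$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rows}(b), every row and every column of every table of a mixed polymorphism is a permutation or a constant. Suppose that the $f_i$ are not all Latin squares. Exchanging the arguments if necessary, some $f_j(a,\cdot)$ is constant. Fix $x \in P$ such that $f(x,\cdot)$ is proper, and define
\[
 h_i(a,b) = \begin{cases} b & \text{if } f_i(a,\cdot) \text{ is a permutation}, \\ f_i(a,b) & \text{if } f_i(a,\cdot) \text{ is constant}. \end{cases}
\]
Let $z \in P$. If $f(z,\cdot)$ is proper then $h(z,\cdot)$ is the identity, which maps $P$ into $Q$. Otherwise $\im h(z,\cdot) = \im f(z,\cdot) \subseteq Q$. Thus $h$ is a polymorphism. It is mixed, since $h(x,\cdot)$ is the identity while $h_j$ has a constant row.

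By Lemma~\ref{lem:rows}(b), there is $y \in P$ such that every $h_i(\cdot,y_i)$ is a permutation. All identity rows of $h_i$ have the entry $y_i$ in column $y_i$. So row $x_i$ is the only identity row, and the other rows of $h_i$ are constant.

Fix $i$ and $b \ne y_i$. Then $h_i(a,y_i) = b$ for some $a \ne x_i$, and so $h_i(a,b) = b = h_i(x_i,b)$. Column $b$ is thus not a permutation, so it is constant. Hence every row other than $x_i$ is the constant $b$. Since column $y_i$ is injective, $|\Sigma_i| = 2$. Writing a bar for the other element of an alphabet, we have $h_i(\bar{x}_i,\cdot) \equiv \bar{y}_i$. In particular, $h(z,\cdot)$ is proper only for $z = x$.

Let $w \in Q \setminus \{y\}$, and put $g_i(x_i) = w_i$ and $g_i(\bar{x}_i) = \bar{y}_i$. By Lemma~\ref{lem:rows}(a) applied to $h$, this is a homomorphism. Since $w \ne y$, it has a constant component, so it is of box type. Thus $[w,\bar{y}] \subseteq Q$, and $y$ is a base of $\Sigma$.
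\end{proof}

For the last part we need P\'alfy's theorem. The \emph{polynomial operations} of an algebra are the operations obtained by composing its basic operations, variables and constants.

\begin{theorem}[{P\'alfy~\cite{Palfy}; see also \cite[Theorem B.2.7]{Brady}}] \label{thm:palfy}
Let $A$ be a finite algebra with at least three elements, in which each unary polynomial operation is a constant or a permutation. If some operation of $A$ depends on more than one variable, then the polynomial operations of $A$ are exactly those of a vector space over a finite field with underlying set $A$.
\end{theorem}

\begin{lemma} \label{lem:linear}
Suppose that $P = Q$ is finite and has a polymorphism $f$ made of Latin squares. Then there is a linear obstruction.
\end{lemma}
\begin{proof}
Suppose that $u,v \in P$ differ in exactly one coordinate $i$. The proper homomorphisms $\psi = f(\cdot,u)$ and $\psi' = f(\cdot,v)$ agree outside component $i$, and $\psi_i(a) \ne \psi'_i(a)$ for every $a$. Change one value $\psi_i(a)$ to $\psi'_i(a)$. The result sends each $x \in P$ to $\psi(x)$ or to $\psi'(x)$, so it is a homomorphism. This contradicts stiffness.

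Hence every non-empty box contained in $Q = P$ is a single point, and every homomorphism is constant or a tuple of permutations.

If $|P| = 2$, then full projections force all alphabets to be Boolean and $P = \{y,\bar{y}\}$. Declaring $y$ to be the zero vector makes $P$ a subspace over $\mathbb{F}_2$.

If $|P| \ge 3$, consider the algebra on $P$ with the single operation $f$, which depends on both variables. Its polynomial operations act coordinatewise and preserve $P$. So the unary ones are homomorphisms, and each is a constant or a permutation of the finite set $P$. By Theorem~\ref{thm:palfy}, some polynomial operation $+$ makes $P$ an elementary abelian $p$-group.

Since $+$ acts coordinatewise, there are operations $+_i$ on $\Sigma_i$ with $(x+y)_i = x_i +_i y_i$. The projection $P \to \Sigma_i$ is onto, so $(\Sigma_i,+_i)$ is a quotient of $(P,+)$, and hence a vector space over $\mathbb{F}_p$. Finally, $P$ is a subgroup of the product, and so a subspace.
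\end{proof}

\subsection{Certificate version} \label{sec:certificate}

The results of \cite{Aggregation,Classification} use a narrower notion than box type. A tuple $f$ is of \emph{certificate type} if there are $I \subseteq [m]$ and constants $\delta_i$ such that $f_i \equiv \delta_i$ for $i \in I$, and $Q$ contains every $w \in \prod_i \Delta_i$ with $w_i = \delta_i$ for all $i \in I$. Using this in place of box type defines \emph{$\Phi$-certificate-triviality}.

\begin{corollary} \label{cor:certificate}
Theorem~\ref{thm:sync} (for $m \ge 2$) and Theorem~\ref{thm:perm} remain true, with the same obstructions, when box-triviality is replaced by certificate-triviality.
\end{corollary}
\begin{proof}
Certificate type implies box type. So it suffices to show that if $(P,Q)$ is $\Phi$-certificate-trivial for $n=1$, then every polymorphism $f$ of box type is of certificate type. This is clear if all $f_i$ are constant.

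Otherwise, choose a unary tuple $g$ with $\im g_i \subseteq \im f_i$ for all $i$, and with $|\im g_i| = 2$ whenever $f_i$ is non-constant. Obtain $g'$ by swapping the two values of one non-constant component of $g$. Both are polymorphisms of box type. They cannot both belong to $\Phi$: in the first setting because they share a component, and in the second because $Q \ne \Sigma$. So one of them is of certificate type. It has the same constant components as $f$, and hence $f$ is of certificate type too.
\end{proof}

\section{Examples} \label{sec:examples}

We first show that the third obstruction in Theorem~\ref{thm:sync} is needed.

\begin{proposition} \label{prop:join}
There are a relation pair over $\{0,1\}$ with $m = 8$ and a synchronous family $\Phi$ such that the pair is $\Phi$-box-trivial for $n=1$ and has a join obstruction, but has neither of the other two obstructions.
\end{proposition}
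\begin{proof}
Let $N = \{110,101,011\}$ and $E = N \cup \{000\}$. Write vectors as $(a,b,c) \in \{0,1\}^3 \times \{0,1\}^3 \times \{0,1\}^2$, and define
\begin{align*}
 P &= \bigl(E \times \{0,1\}^3 \times \{00\}\bigr) \cup \bigl(\{0,1\}^3 \times E \times \{11\}\bigr) \cup \bigl(N \times N \times \{01,10\}\bigr), \\
 Q &= \{\mathbf{0}\} \cup \{(a,b,c) : a \in N \text{ or } b \in N \text{ or } c = 11\}.
\end{align*}
Let $\Phi = \{\phi,\psi\}$, where $\phi(a,b,c) = (a,000,c)$ and $\psi(a,b,c) = (000,b,\bar{c})$. This family is synchronous.

\paragraph{The obstructions}
Every nonzero vector in $\phi(P)$ has its first block in $N$ or its last block equal to $11$. Every nonzero vector in $\psi(P)$ has its second block in $N$ or its last block equal to $11$. Hence all joins over $\mathbf{0} \in \phi(P) \cap \psi(P)$ belong to $Q$, and in particular $\phi,\psi$ are homomorphisms.

The box $\im\phi$ contains the antipodal vectors $(000,000,01)$ and $(111,000,10)$, neither of which is in $Q$. So $\phi$ is proper and $\im\phi$ has no unit witness.

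Suppose that $q$ is a base of $\im\phi = [q,d]$, and choose $c \in \{01,10\}$ different from the last block of $q$. Both $(110,000,c)$ and $(011,000,c)$ lie in $Q \setminus \{q\}$, and flipping the first bit of either one leaves $Q$. This rules out both values of $d_1$, so there is no base.

The same arguments apply to $\psi$. Thus there is a join obstruction and no other obstruction.

\paragraph{\boldmath Triviality for $n=1$}
A coordinatewise map $\alpha$ on $\{0,1\}^3$ with $\alpha(E) \subseteq E$ is a constant or a translation by a member of $E$. Indeed, writing $\alpha_j(t) = \lambda_j t + \mu_j$ over $\mathbb{F}_2$, the condition gives $\mu \in E$ and $\lambda_1 = \lambda_2 = \lambda_3$. In particular, $\alpha(E) \subseteq N$ only if $\alpha$ is constant.

Let $g = (\alpha,\beta,\gamma)$ be a proper homomorphism. Neither $\alpha$ nor $\beta$ is a constant in $N$, so there are $a^*,b^* \in E$ with $\alpha(a^*),\beta(b^*) \notin N$.

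Suppose that $\gamma(00) \ne 11$. Then $g(a^*,b^*,00) = \mathbf{0}$. The inputs $(a^*,b,00)$ show that $\beta(\{0,1\}^3) \subseteq E$, so $\beta$ is constant. The inputs $(a,b^*,00)$ show that $\alpha(E) \subseteq E$. This proves the first implication below, and the second is symmetric:
\begin{align*}
 \gamma(00) \ne 11 &\implies \gamma(00) = 00, \quad \beta \equiv 000, \quad \alpha(E) \subseteq E; \\
 \gamma(11) \ne 11 &\implies \gamma(11) = 00, \quad \alpha \equiv 000, \quad \beta(E) \subseteq E.
\end{align*}
If neither premise holds then $\gamma \equiv 11$, and if both hold then $g$ is constant. Either way $g$ would be of box type.

If only the first premise holds, then $\gamma$ is the identity, and the third part of $P$ gives $\alpha(N) \subseteq N$. So $\alpha$ is a translation preserving $N$, which must be the identity, and $g = \phi$. If only the second premise holds, then in the same way $g = \psi$.
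\end{proof}

The second example justifies the remark in the introduction. It is a variant of the standard free structure construction for promise problems; see~\cite{BBKO}.

\begin{proposition} \label{prop:universal}
Let $A$ be finite, and let $L\colon A^2 \to \Delta$ depend on both arguments. There is a relation pair $P \subseteq A^m$, $Q \subsetneq \Delta^m$ whose mixed binary polymorphisms are exactly $(L,\dots,L)$ and its transpose.

If moreover $\Delta = A$ and $L$ is a Latin square with $L(a,a) = a$ for all $a$, then $P \subseteq Q$, and every unary polymorphism is constant or a tuple of permutations.
\end{proposition}
\begin{proof}
Let $r = |A|$, let $J$ be a set of size $k = 2r^2+2$ disjoint from $A$, and let $X = A \cup J$. Index the $m = r^k$ coordinates by the maps $s\colon X \to A$ which fix $A$ pointwise. For $j \in X$ let $p^j = (s(j))_s$, and put
\[
 P = \{p^j : j \in X\}, \qquad Q = \{L(p^j,p^l) : j,l \in X\},
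\]
where $L$ acts coordinatewise. Since $P$ contains the constant vectors, it has full projections. The tuple $(L,\dots,L)$ and its transpose are polymorphisms. They are proper, because $|Q| \le (r+k)^2 < 2^m$.

Let $f$ be a binary polymorphism. For $a,b \in A$, the condition $f(p^a,p^b) \in Q$ says that $f_s(a,b) = L(s(j),s(l))$ for all $s$, where $j,l$ depend only on $a,b$. So the table $f_s$ is determined by the values of $s$ on a fixed set of at most $2r^2$ points. Choose distinct $j_1,j_2 \in J$ outside this set, and write $f(p^{j_1},p^{j_2}) = L(p^u,p^v)$.

Given $s,a,b$, obtain $s'$ from $s$ by sending $j_1$ to $a$ and $j_2$ to $b$. Then
\[
 f_s(a,b) = f_{s'}(s'(j_1),s'(j_2)) = L(s'(u),s'(v)).
\]
If $f$ is mixed then $\{u,v\} = \{j_1,j_2\}$, which proves the first statement.

Viewing a unary polymorphism $g$ as a binary one and setting $b = a$, we see that $g_s(a)$ is given, uniformly in $s$, by one of
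\[
 L(a,a), \qquad L(a,s(v)), \qquad L(s(u),a), \qquad L(s(u),s(v)).
\]
Under the additional assumptions on $L$, the first three are permutations and the last is constant. Also $p^j = L(p^j,p^j) \in Q$.
\end{proof}

If $\Phi$ consists of all tuples of unary maps, then the nontrivial binary polymorphisms are exactly the mixed ones. So every table $L$ as above occurs as the only witness to nontriviality, up to transposition.

Finally, take $L(a,b) = 2a-b$ over $\mathbb{Z}_{15}$, and let $\Phi$ consist of all tuples of permutations. The resulting pair $P \subseteq Q$ is $\Phi$-box-trivial for $n=1$ but not for $n=2$. Its alphabets have size $15$, so it has no unit witness, generalized upset or linear obstruction. Hence the assumption $P = Q$ in the last part of Theorem~\ref{thm:perm} cannot be dropped.

\end{document}
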